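# The Reach of the Multi-Kernel Polarization Inequality: Admissible Kernels and Their Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how good a polar code can be when its polarization is certified by the inequality of Benammar, Bioglio, Gabry and Land. We characterize the binary linear kernels that satisfy this inequality on all channels, and call them admissible. We then bound their scaling exponents under successive cancellation decoding, on almost every binary erasure channel. Arıkan's kernel is strictly better than every larger admissible kernel, and the best value at size $l$ is $\log_2 l+O(\ln\ln l)$. No mixture of finitely many admissible kernels, used with fixed frequencies, goes below $2/\ln2$. Finally, error exponent $1-\epsilon$ costs a scaling exponent $(4+o(1))\epsilon^{-2}\ln(1/\epsilon)$ with one admissible kernel, but only $\Theta(1/\epsilon)$ with such a mixture.

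## I. Introduction

Polar codes [1] achieve the symmetric capacity of binary-input channels using Kronecker powers of $T_2=\begin{pmatrix}1&0\\1&1\end{pmatrix}$. Larger kernels can raise the error exponent from $1/2$ towards $1$ [2]. They can also lower the scaling exponent $\mu$, which describes the decay $N^{-1/\mu}$ of the gap to capacity at block length $N$. On the binary erasure channel (BEC), $T_2$ has $3.579\le\mu\le3.639$ [6], [7]. Numerical evaluations give $3.577$ for a kernel of size $8$ [8] and about $2.87$ for one of size $64$ [9], and large random kernels approach the optimum $\mu=2$ [10].

Multi-kernel polar codes [3] use a Kronecker product of different kernels. Benammar, Bioglio, Gabry and Land [4] proved that such a product polarizes if the synthetic channels $W_i$ of each kernel satisfy
$$|I(W_i)-I(W)|\ \ge\ I(W)^\alpha\,(1-I(W))^\beta\qquad\text{for all } i.\tag{1}$$
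They verified (1) for two kernels and remarked that it holds for many others. They also expressed the error exponent of the product as a weighted mean; see [5] for finite products.

In this paper, we find all binary linear kernels that satisfy (1) on every channel, and we bound what they can achieve. They are the kernels in which each synthetic channel is always strictly better, or always strictly worse, than a nontrivial $W$. Their error exponents can approach $1$. In contrast, on almost every BEC and under successive cancellation (SC) decoding, each of them of size at least $3$ has a strictly worse scaling exponent than $T_2$. A kernel that improves on $T_2$ must therefore have a synthetic channel that is better than $W$ for some erasure probabilities and not for others.

For finite mixtures we prove $\mu\ge2/\ln 2$ in the same setting. We do not determine the best mixture, whose exponent lies between $2.88$ and $3.639$. We do show that mixtures beat single kernels of the class by an unbounded factor when the error exponent is close to $1$.

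We borrow three ideas. Averaging over the erasure probability, and the resulting constant $1-1/(2\ln2)$ for $T_2$, are due to Hassani, Alishahi and Urbanke [6]. Upper bounds on $\mu$ by test functions follow [7], [10]. Combining a kernel that scales well with one that has a large error exponent appears in [11].

Section II fixes the model, Section III characterizes the kernels, and Section IV treats their exponents. The longer proofs are in the appendices.

## II. Model and definitions

### A. Kernels and synthetic channels

A kernel is an invertible binary $l\times l$ matrix $T$ with $l\ge2$. The vector $X=UT$, with $U$ uniform, is sent over $l$ copies of a binary-input discrete memoryless channel $W$. The synthetic channel $W_i$ maps $U_i$ to $(Y_1^l,U_1^{i-1})$, and $I(\cdot)$ is the symmetric capacity in bits.

Let $t_i$ be the rows of $T$ and $s_i$ the columns of $T^{-1}$, so that $U_i=X\cdot s_i$. Put
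$$\mathcal A_i=t_i+\operatorname{span}(t_{i+1},\dots,t_l),\qquad \mathcal B_i=s_i+\operatorname{span}(s_1,\dots,s_{i-1}).$$
Thus $\mathcal A_i$ consists of the words orthogonal to $s_1,\dots,s_{i-1}$ but not to $s_i$, and $x\cdot y=1$ for $x\in\mathcal A_i$, $y\in\mathcal B_i$. The minimum weights of $\mathcal A_i$ and $\mathcal B_i$ are the *partial distance* $D_i$ and the *dual partial distance* $D_i^*$. Unit vectors are written $e_j$.

### B. Erasure channels

If $W=\mathrm{BEC}(z)$, then $W_i=\mathrm{BEC}(p_i(z))$, where $p_i$ is an integer polynomial with $p_i'>0$ on $(0,1)$. The bit $U_i$ is erased exactly when the erased positions contain the support of a word of $\mathcal A_i$. It is recovered exactly when the unerased positions contain the support of a word of $\mathcal B_i$.

The set of erased indices $i$ grows with the erasure pattern and, by the chain rule, has the same cardinality. In particular,
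$$\sum_i p_i(z)=lz.\tag{2}$$
The *dual kernel*, with rows $s_l,\dots,s_1$, exchanges the cosets $\mathcal A$ and $\mathcal B$ and has erasure polynomials $1-p_i(1-z)$; compare [8].

### C. Multi-kernel codes

A multi-kernel code is given by a sequence of kernels from a finite set, in which each kernel $T$ has a limiting frequency $\nu_T$. The Kronecker product of the first $m$ kernels has size $N=N_m$. For a quantity $g$ attached to kernels, write
$$\langle g\rangle=\frac{\sum_T\nu_T\,g(T)}{\sum_T\nu_T\ln l(T)}.$$
By [2] and [4, Theorem 2], the error exponents of a kernel and of a polarizing multi-kernel code are
$$E(T)=\frac1l\sum_i\log_lD_i,\qquad E=\langle E(T)\ln l\rangle.\tag{3}$$

## III. Admissible kernels

### A. Definitions

**Definition 1.** A kernel is *admissible* if there are $\alpha,\beta>0$ such that (1) holds for every $W$.

Theorem 1 of [4] asks for (1) only along the polarization tree of one channel. Its limiting argument uses a pair $(\alpha,\beta)$ that does not depend on the node, and we read it in that way. Appendix C shows that, for a code that polarizes all BECs, this hypothesis fails on almost every BEC as soon as a non-admissible kernel is used infinitely often.

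**Definition 2.** Row $i$ is *degrading* if $D_i=1<D_i^*$, and *enhancing* if $D_i^*=1<D_i$.

### B. Characterization

**Theorem 1.** *For a kernel of size $l$, the following are equivalent.*

1. *The kernel is admissible.*
2. *No $p_i$ has a fixed point in $(0,1)$.*
3. *Every row is degrading or enhancing.*

*In that case (1) holds with $\alpha=l$ and $\beta=2l$. Whenever $0<I(W)<1$, degrading rows have $I(W_i)<I(W)$ and enhancing rows have $I(W_i)>I(W)$.*

*Proof.* Clearly 1) implies 2). Assume 2). If $D_i=D_i^*=1$, the unit vectors in $\mathcal A_i$ and $\mathcal B_i$ coincide, since their product is $1$. Then $p_i(z)=z$. If $D_i,D_i^*\ge2$, then $p_i(z)=O(z^2)$ near $0$ and $1-p_i(z)=O((1-z)^2)$ near $1$, so $p_i$ crosses the diagonal. Both cases are excluded, which gives 3). Appendix A derives the remaining claims from 3). ∎

For an admissible kernel, let $r$ be the number of degrading rows and put $\rho=r/l$. By (2), $1\le r\le l-1$.

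For each enhancing row choose $e_{j(i)}\in\mathcal B_i$. Replacing $s_i$ by $e_{j(i)}$ changes none of the cosets, and the positions $j(i)$ are distinct. Let $S$ be the $r\times l$ matrix formed by the $s_i$ of the degrading rows. For an enhancing row $i$,
$$x\in\mathcal A_i\iff\begin{cases}x_{j(i)}=1,\\ x_{j(i')}=0&\text{for enhancing } i'<i,\\ x\cdot s_{i'}=0&\text{for degrading } i'<i.\end{cases}\tag{4}$$
Hence $p_i(z)=zq_i(z)$, with $q_i$ increasing from $0$ to $1$.

The $r$ columns of $S$ outside the positions $j(i)$ form a basis of $\mathbb F_2^r$. Expressing column $j(i)$ in this basis gives $D_i\le r+1\le 2r$. Consequently,
$$1-E(T)\ \ge\ \rho+(1-\rho)\,\frac{\max\{0,\ln(1/(2\rho))\}}{\ln l}.\tag{5}$$

### C. Examples

The kernel $T_2$ is admissible. So is the kernel $T_3$ of [4], which has $D=(1,2,2)$ and $D^*=(3,1,1)$. The matrix $T_2\otimes T_2$, viewed as one kernel, is not.

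The next lemma, proved in Appendix B, supplies the large examples. Write $f_\gamma(z)=(z(1-z))^\gamma$.

**Lemma 1.** *For large $l$ and $\sqrt l\le r\le l/2$, there is an admissible kernel with $r$ degrading rows such that*
$$1-E(T)\le\rho+\frac{\ln\big(20\rho^{-1}\ln(1/\rho)\big)}{\ln l}\tag{6}$$
*and, for all $\gamma\in(0,1)$ and $z\in[0,1]$,*
$$\frac1l\sum_if_\gamma(p_i(z))\le\lambda f_\gamma(z),\tag{7}$$
*where $\lambda=(1-\rho)^{1-\gamma}+\big(2/(\rho\sqrt l)\big)^\gamma$.*

## IV. Rates of convergence of admissible kernels

### A. Error exponent

**Theorem 2.** *The largest error exponent of an admissible kernel of size $l$ is*
$$1-\frac{\ln\ln l+\ln\ln\ln l+O(1)}{\ln l}.$$

*Proof.* Put $L=\ln l$. Lemma 1 with $r=\lceil l/L\rceil$ attains this value.

For the converse, (5) gives $(1-E(T))L\ge(2-o(1))\ln L$ unless $L^{-2}\le\rho\le2(\ln L)/L$. Assume that $\rho$ is in this range. Take the $n=\lceil\sqrt\rho\,l\rceil$ enhancing rows with the largest partial distances, and let $D$ be the smallest of these distances.

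By (4), a linear dependency among their columns $j(i)$ of $S$ is a word of $\mathcal A_i$, where $i$ is the first row involved. It therefore has weight at least $D$. So the sums of $t=\lfloor(D-1)/2\rfloor\le r$ of these columns are distinct, and
$$\rho^{-t/2}\le(n/r)^t\le\binom nt\le2^r.$$
Thus all but $\sqrt\rho\,l$ enhancing rows have $D_i=O(r/\ln L)$. This yields
$$\begin{aligned}(1-E(T))L&\ge\rho L+(1-\rho-\sqrt\rho)\big(\ln(1/\rho)+\ln\ln L-O(1)\big)\\&\ge\ln L+\ln\ln L-O(1),\end{aligned}$$
where the last step uses $\rho L+\ln(1/\rho)\ge1+\ln L$ and $\sqrt\rho\ln L\to0$. ∎

### B. Scaling exponent

Fix $P_e\in(0,1)$ and $z\in(0,1)$. Let $R_m$ be the largest rate at length $N_m$ for which SC decoding on $\mathrm{BEC}(z)$ recovers all information bits with probability at least $1-P_e$.

**Definition 3.** The scaling exponent $\mu(z)$ is the infimum of the $\mu>0$ such that $1-z-R_m\le N_m^{-1/\mu}$ for all large $m$.

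Let $Z_0=z$, and let $Z_m=p_i(Z_{m-1})$ for a uniformly chosen row $i$ of the $m$-th kernel. Define
$$F_m(z)=\mathbb E[Z_m(1-Z_m)],\qquad\varphi(z)=\liminf_{m\to\infty}\frac{-\ln F_m(z)}{\ln N_m},$$
$$h(T)=\frac1l\sum_i\int_0^1p_i'\ln p_i'\,dz .$$
Lemmas 2 and 3 below are proved in Appendix C, and Lemma 4 in Appendix D.

**Lemma 2.** *For every multi-kernel code and every $z$, $\min\{1/\mu(z),1/2\}\le\varphi(z)$. If each kernel satisfies (7) with a common $\gamma\in(0,1)$ and some $\lambda=\lambda(T)$, then $1/\mu(z)\ge\langle\ln(1/\lambda)\rangle$.*

**Lemma 3.** *Suppose that all kernels are admissible. Then:*

1. *for every $z$, $\varphi(z)\le\langle\ln\frac1\rho\rangle$ and $\varphi(z)\le\langle\ln\frac1{1-\rho}\rangle$;*
2. *for almost every $z$, $\varphi(z)\le\langle h\rangle$.*

**Lemma 4.** *Every admissible kernel has $h(T)\le\frac{\ln2}2\ln l$. Moreover, $h(T)=\ln2-\frac12$ if $l=2$, and $h(T)\le(\ln l)/3.66$ if $3\le l\le12$.*

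These lemmas give $\varphi<1/2$ almost everywhere. Hence, for admissible kernels and almost every $z$,
$$\frac1{\mu(z)}\le\min\Big\{\langle h\rangle,\ \Big\langle\ln\frac1\rho\Big\rangle,\ \Big\langle\ln\frac1{1-\rho}\Big\rangle\Big\}.\tag{8}$$

**Theorem 3.** *Consider the Kronecker powers of one admissible kernel of size $l$. For almost every $z$,*
$$\mu(z)\ge\log_2l,\qquad\text{and}\qquad\mu(z)\ge3.66\ \text{ if } l\ge3 .$$
*For every large $l$, some admissible kernel has $\mu(z)\le\log_2l+O(\ln\ln l)$ for all $z$.*

*Proof.* The first bound follows from (8), since $\max\{\rho,1-\rho\}\ge1/2$. It exceeds $3.7$ for $l\ge13$. For $3\le l\le12$, use (8) and Lemma 4.

For the last claim, take $r=\lfloor l/2\rfloor$ and $\gamma=2\ln\ln l/\ln l$ in Lemma 1. Then $\lambda=1/2+O(\gamma)$, and Lemma 2 gives $\mu(z)\le\ln l/(\ln2-O(\gamma))$. ∎

By [7, Theorem 2], $T_2$ has $\mu(z)\le3.639$ for every $z$. Every admissible kernel of size $2$ has the erasure polynomials of $T_2$. Up to this equivalence, Arıkan's kernel is therefore the unique best admissible kernel on almost every BEC.

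**Theorem 4.** *Every multi-kernel code built from admissible kernels has $\mu(z)\ge2/\ln2>2.88$ for almost every $z$. If all sizes are at most $12$, then $\mu(z)\ge3.588$ for almost every $z$.*

*Proof.* Combine (8) with Lemma 4, noting that $\ln2/(\ln2-\frac12)>3.588$. ∎

### C. Trade-off between the two exponents

**Theorem 5.** *Consider codes built from admissible kernels and having error exponent at least $1-\epsilon$.*

1. *With a single kernel, the smallest scaling exponent is $(4+o(1))\,\epsilon^{-2}\ln(1/\epsilon)$ as $\epsilon\to0$.*
2. *With multi-kernel codes and $0<\epsilon\le1/2$, it lies between $1/(2\epsilon)$ and $5/(2\epsilon)$. Two kernels suffice for the upper bound.*

*The lower bounds hold for almost every $z$, and the upper bounds for every $z$.*

*Proof.* 1) By (5), $\rho\le\epsilon$ and $\epsilon\ge\rho+(1-\epsilon)\ln(1/(2\epsilon))/\ln l$. The arithmetic-geometric mean inequality gives
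$$\frac{\ln l}\rho\ge\frac{4(1-\epsilon)\ln(1/(2\epsilon))}{\epsilon^2}.$$
By (8), $\mu(z)\ge(1-\epsilon)(\ln l)/\rho$, which proves the lower bound.

Conversely, fix $\delta>0$ and apply Lemma 1 with
$$\ln l\sim(2+\delta)\epsilon^{-1}\ln(1/\epsilon),\qquad r=\lfloor\epsilon l/2\rfloor,\qquad\gamma=\sqrt\epsilon .$$
For small $\epsilon$, (6) gives $E(T)\ge1-\epsilon$, while $\lambda=1-(1+o(1))\epsilon/2$. Lemma 2 gives $\mu(z)\le(4+2\delta+o(1))\epsilon^{-2}\ln(1/\epsilon)$.

2) The convex function $\ln\frac1{1-\rho}$ vanishes at $0$ and equals $\ln l$ at $1-1/l\ge1/2$. Hence, by (5),
$$\ln\frac1{1-\rho}\le2\rho\ln l\le2(1-E(T))\ln l .$$
Now (3) and (8) give $1/\mu(z)\le2\epsilon$.

Conversely, Theorem 2 provides an admissible $T$ with $E(T)\ge1-\epsilon/40$. Mix it with $T_2$, so that $T_2$ contributes a fraction $1.95\epsilon$ of $\ln N$. Then $E\ge1-\epsilon$ by (3).

Take $\gamma=1/2$. By (2) and the concavity of $f_{1/2}$, the kernel $T$ satisfies (7) with $\lambda=1$. The kernel $T_2$ satisfies it with $\lambda=\sqrt3/2$, because
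$$\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\le\sqrt3 .$$
Lemma 2 gives $1/\mu(z)\ge1.95\,\epsilon\log_2(2/\sqrt3)>0.4\,\epsilon$. ∎

## Appendix A. End of the proof of Theorem 1

We use the standard moment expansion of mutual information; see [12, Ch. 4]. For a uniform bit $V$ with observation $O$, put $m_n=\mathbb E[(1-2\,\mathbb P(V=1|O))^{2n}]$. Then
$$I(V;O)=\sum_{n\ge1}c_nm_n,\qquad c_n=\frac1{2n(2n-1)\ln2},\qquad\sum_nc_n=1 .$$
In particular $m_1\ge I(V;O)$. By Jensen's inequality, $1-m_1\ge Z^2$, where $Z$ is the Bhattacharyya parameter.

Let $(V',O')$ be an independent pair with parameters $m_n'$ and $Z'$. The moments of $V\oplus V'$ are $m_nm_n'$. Keeping only the term $n=1$ gives
$$I(V;O)-I(V\oplus V';O,O')\ge\tfrac14\,m_1Z'^2.\tag{9}$$
Below, $I=I(W)$. We use $Z(W)\ge1-I$ [1] and $\frac14\ge I(1-I)$.

*Enhancing rows.* Let $e_j\in\mathcal B_i$. If $e_j$ were orthogonal to $s_1,\dots,s_{i-1}$, it would lie in $\mathcal A_i$, contrary to $D_i>1$. So some $s_{i'}$ with $i'<i$ has a one in position $j$. It differs from $e_j$, since $e_j\notin\operatorname{span}(s_1,\dots,s_{i-1})$.

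Thus $U_{i'}=X_j\oplus V$, where $V$ is a sum of $d$ other inputs and $1\le d<l$. Given the past, $U_i$ and $X_j$ determine each other, so
$$H(U_i|Y,U_1^{i-1})\le H(X_j|Y,X_j\oplus V)=1-I+H(V|Y)-H(V\oplus X_j|Y).$$
The bit $V$ has $m_1\ge I^d$. By (9),
$$I(W_i)-I\ge\tfrac14I^{l-1}(1-I)^2\ge I^l(1-I)^{2l}.$$

*Degrading rows.* Let $e_j\in\mathcal A_i$. By the dual argument, some later row equals $e_j+x$, where $x_j=0$ and $x$ has weight $d$ with $1\le d<l$. Then $x\in\mathcal A_i$.

Write $X=X'+Ve_j+V'x$, with $X',V,V'$ independent and uniform, and reveal $X'$. This reveals $U_1^{i-1}$ and $U_i\oplus V\oplus V'$. The bit $V$ is observed at position $j$, with mutual information $I$. Independently, $V'$ is observed at $d$ other positions, with Bhattacharyya parameter $Z(W)^d$. By (9),
$$I-I(W_i)\ge\tfrac14I(1-I)^{2l-2}\ge I^l(1-I)^{2l}.\qquad∎$$

## Appendix B. Proof of Lemma 1

Take $T=\begin{pmatrix}I_r&0\\P&I_{l-r}\end{pmatrix}$ with $P$ uniformly random, so that $T^{-1}=T$. Except with probability at most $l2^{-r}$, the matrix $P$ has no zero row or column. The first $r$ rows of $T$ are then degrading, and the others are enhancing.

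Let $C$ be the code spanned by the last $l-r$ rows. A nonzero word belongs to $C$ with probability at most $2^{-r}$. For $d=r/(20\ln(1/\rho))$, at most $(el/d)^d\le e^{r/3}$ words have weight at most $d$. So $C$ has minimum distance above $d$ with probability $1-o(1)$, which gives (6).

The sum $\sum_{i>r}p_i(\rho)$ is the expected dimension of the subcode of $C$ supported on the erased positions. With $B\sim\mathrm{Bin}(l,\rho)$, its mean over $P$ is at most
$$\mathbb E\log_2(1+2^{B-r})\le1+\mathbb E(B-r)_+\le1+\sqrt l/4 .$$
By Markov's inequality and (2), some $P$ has the preceding properties and also satisfies
$$\sum_{i>r}p_i(\rho)=\sum_{i\le r}(1-p_i(\rho))\le\sqrt l .$$

Put $x_i=p_i(z)(1-p_i(z))/(z(1-z))$, and first let $z\le\rho$. Degrading rows have $x_i\le p_i(z)/z$, so their $x_i$ sum to at most $l$. Enhancing rows have $x_i\le p_i(\rho)/(\rho(1-\rho))$, because $q_i$ is increasing. Applying the concavity of $x^\gamma$ to each group gives
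$$\frac1l\sum_ix_i^\gamma\le\rho^{1-\gamma}+\Big(\frac2{\rho\sqrt l}\Big)^\gamma .$$
For $z\ge\rho$, the dual argument gives the same bound with first term $(1-\rho)^{1-\gamma}$. Since $\rho\le1/2$, this proves (7). ∎

## Appendix C. Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

Take an information set of rate $R_m$, and let $K$ count its erased synthetic channels. One more channel erasure changes $K$ by at most one, so $\operatorname{Var}K\le N$ by the Efron–Stein inequality. Since $\mathbb P(K=0)\ge1-P_e$, Chebyshev's inequality gives $\mathbb EK=O(\sqrt N)$.

If $z_1,\dots,z_N$ are the synthetic erasure probabilities, then
$$N(1-z-R_m)=\sum_{i\text{ frozen}}(1-z_i)-\mathbb EK\ge NF_m(z)-2\,\mathbb EK .$$
This proves the first claim.

For the second, we modify the test function near the endpoints, as in [7]. Let $0<\gamma'<\gamma$ and $\delta>0$. The numbers $p_i'(0)$ are nonnegative integers, so letting $z\to0$ in (7) gives
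$$\frac1l\le\frac1l\sum_ip_i'(0)^{\gamma'}\le\frac1l\sum_ip_i'(0)^\gamma\le\lambda .$$
The same holds at $z=1$. Hence $f_{\gamma'}$ satisfies (7) near both endpoints, with constant $(1+\delta)\lambda$. For small $\kappa>0$, the function $f_\gamma+\kappa f_{\gamma'}$ then does so on all of $[0,1]$.

Iterating and applying Markov's inequality gives
$$\mathbb P(N^{-2}\le Z_m\le1-N^{-2})\le N^{-\langle\ln(1/\lambda)\rangle+2\gamma'+2\delta+o(1)}.$$
Also $\mathbb P(Z_m>1-N^{-2})\le z+N^{-2}$. The channels with erasure probability below $N^{-2}$ form an information set that fails with probability at most $1/N$. Since $\langle\ln(1/\lambda)\rangle\le1$, letting $\gamma',\delta\to0$ finishes the proof. ∎

### B. Proof of Lemma 3, part 1)

Let $l^\star$ be the largest kernel size. Follow fixed enhancing rows for the first $n$ steps. These finitely many maps satisfy $p(z)<z$ and $p(z)\le(l^\star z)^2$. Hence $Z_n\le\exp(-c2^n)$ for some $c>0$ independent of $n$.

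From then on, choose uniformly among the degrading rows, until the first time $\sigma$ at which $Z_\sigma\ge1/(2l^\star)$. These maps satisfy $z<p(z)\le l^\star z$. For large $n$, it follows that $\sigma$ is finite, that $Z_\sigma\le1/2$, and that $\sigma\ge c'2^n$ for some $c'>0$.

Let $\rho_t$ be the value of $\rho$ for the $t$-th kernel. The probability of a path of length $m$ under this rule is at most $N_n\prod_{t\le m}\rho_t^{-1}$ times its uniform probability. Summing over the stopped paths gives
$$1\le4l^\star N_n\sum_{m\ge c'2^n}F_m(z)\prod_{t\le m}\rho_t^{-1}.$$
If $\varphi(z)>\langle\ln(1/\rho)\rangle$, the summands decay exponentially in $m$. The right side then tends to $0$ as $n\to\infty$, a contradiction. The second bound follows by duality. ∎

### C. Proof of Lemma 3, part 2)

By (2), we can define a new law $\tilde{\mathbb P}$ that selects row $i$ at step $n$ with probability $p_i'(Z_{n-1})/l$. Start it from a uniform point of $[z_0,z_1]$. If $g$ is continuous with primitive $\hat g$, the chain rule gives
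$$\tilde{\mathbb E}\,g(Z_n)=\frac{\mathbb E[\hat g(Z_n)|Z_0=z_1]-\mathbb E[\hat g(Z_n)|Z_0=z_0]}{z_1-z_0}\ \longrightarrow\ \int_0^1g.\tag{10}$$
The limit holds because the code polarizes, by [4, Theorem 1].

For the interval $[0,1]$, equality with the limit holds at every $n$, so the uniform law is invariant. For a general interval, $Z_n$ therefore has density at most $1/(z_1-z_0)$ under $\tilde{\mathbb P}$.

Writing $i_n$ for the row chosen at step $n$, a change of measure gives
$$F_m(z)=\tilde{\mathbb E}\Big[Z_m(1-Z_m)\prod_{n\le m}\frac1{p'_{i_n}(Z_{n-1})}\ \Big|\ Z_0=z\Big].$$
Let $g_n=\frac1l\sum_ip_i'\ln p_i'$ for the $n$-th kernel. Jensen's inequality and the density bound yield
$$\frac1{z_1-z_0}\int_{z_0}^{z_1}-\ln F_m\,dz\le\sum_{n\le m}\tilde{\mathbb E}\,g_n(Z_{n-1})+\frac2{z_1-z_0}.$$
The $g_n$ range over finitely many continuous functions. By (10), the right side is $(\langle h\rangle+o(1))\ln N_m$. By Fatou's lemma, the mean of $\varphi$ over every interval is at most $\langle h\rangle$. Lebesgue's differentiation theorem gives the claim. ∎

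### D. The inequality along a single tree

We justify the remark after Definition 1. Suppose that a code polarizes every BEC, so that (10) holds. Suppose also that it uses a non-admissible kernel $T$ infinitely often, and let $z^*\in(0,1)$ be a fixed point of one of its $p_i$.

For an open interval $O$ with $z^*\in O\subset(0,1)$, consider the set of $z$ whose tree applies $T$ to some erasure probability in $O$. By (10), this set has relative measure at least $|O|$ in every interval. It therefore has full measure. Shrinking $O$ to $z^*$ shows that, for almost every $z$, no fixed pair $(\alpha,\beta)$ satisfies (1) along the tree.

## Appendix D. Proof of Lemma 4

For $l=2$, the erasure polynomials are $z^2$ and $2z-z^2$, which gives $h=\ln2-\frac12$. For larger $l$ we bound the contribution of the enhancing rows. By duality, the degrading rows obey the same bounds with $r$ replaced by $l-r$. Throughout, $w=1-z$.

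### A. Preliminaries

Let $q_{ab}$ be the distribution function of the law $\mathrm{Beta}(a,b)$, and let $\tau_{ab}=a/(a+b)$ be its mean. We first show that each $q_i$ is a convex combination of the $q_{ab}$, with integers $1\le a\le r$ and $b\ge1$.

By (4), $q_i(z)$ is the probability that a fixed vector lies in the span of a random subfamily of a fixed family. Each member is kept with probability $z$, and the ambient dimension is at most $r$. By the Margulis–Russo formula, $q_i'$ is the sum, over the members, of the probability of being pivotal.

Whether a member is pivotal depends only on the span of the other kept members, and it requires this span to have dimension at most $r-1$. Inspect the other members in a fixed order, skipping those already in the current span. Each pivotal outcome then has probability $z^{a-1}w^{b-1}$, where $a-1$ is the final dimension. So $q_i'$ is a nonnegative combination of the stated Beta densities. The weights sum to $q_i(1)-q_i(0)=1$.

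Let $M_{ab}$ be the total weight of $q_{ab}$ over the enhancing rows. At most $r$ erased synthetic channels are degrading, so the enhancing $p_i$ sum to at least $\mathbb E(\mathrm{Bin}(l,z)-r)_+$. Hence
$$\sum M_{ab}(1-q_{ab}(z))\le l-r-\frac{\mathbb E(\mathrm{Bin}(l,z)-r)_+}z\le\min\Big\{l-r,\frac{rw}z\Big\}.\tag{11}$$
Integrating the first inequality, and comparing slopes at $z=1$, gives respectively
$$\sum M_{ab}\tau_{ab}\le r\sum_{j=r+1}^l\frac1j\le r\ln\frac1\rho,\qquad\sum_aaM_{a1}\le r.\tag{12}$$

Write $q=q_{ab}$ and $v=zq'$, so that $(zq)'=q+v$ and $\int_0^1v=\tau_{ab}$. By the convexity of $x\ln x$, the enhancing rows contribute at most $\sum M_{ab}h_{ab}$ to $l\,h(T)$, where
$$h_{ab}=\int_0^1(q+v)\ln(q+v)\,dz.$$
Define the increasing concave function
$$G(x)=\int_0^1\ln(1+ux)\,du=\Big(1+\frac1x\Big)\ln(1+x)-1 .$$
Integration by parts gives $\int(q+v)\ln q=-\int v$. Therefore, by Jensen's inequality,
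$$h_{ab}=\int_0^1v\,G(v/q)\,dz\le\tau_{ab}\,G(X_{ab}),\tag{13}$$
where $X_{ab}$ is the mean of $v/q$ for $z\sim\mathrm{Beta}(a+1,b)$.

### B. Bounds on $X_{ab}$

With $B\sim\mathrm{Bin}(a+b-1,z)$, we have $v/q=a\,\mathbb P(B=a)/\mathbb P(B\ge a)$. Thus $X_{ab}\le a$. For $b\ge2$, keeping two terms of the denominator gives
$$\frac vq\le\frac{ay}{1+y},\qquad y=\frac{(a+1)w}{(b-1)z}.$$

- If $b\le a+2$, this bound is concave in $w$, and Jensen's inequality gives $X_{ab}\le ab/(2b-1)\le2a/3$.
- If $b\ge a+3$ and $a\ge2$, then $\mathbb Ey=\frac{(a+1)b}{a(b-1)}<2$, and concavity in $y$ gives $X_{ab}\le2a/3$.

We need slightly more for $a=6$. For $b\ge3$, the same two arguments give $X_{6b}\le18/5$. For $b=2$, we have $v/q=7-7/(1+6w)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac1{1+6w}\ge\frac{(\mathbb Ez)^2}{\mathbb E[z^2(1+6w)]}=\frac{385}{828}>\frac{13}{28},$$
so $X_{62}<15/4$.

In summary, $X_{ab}\le\xi_r$ whenever $a\le r$ and $b\ge2$, where $\xi_6=15/4$ and $\xi_r=\max\{1,2r/3\}$ for $r\ne6$.

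### C. Sizes $3\le l\le12$

The function $(G(x)-G(\xi_r))/(x+1)$ increases on $[\xi_r,r]$. Indeed, $(1+x)G'(x)\ge\frac12$, whereas $G(x)-G(\xi_r)\le\ln(r/\xi_r)\le\ln\frac85<\frac12$.

Separating the terms with $b=1$ in (13), and then using (12), we obtain
$$\begin{aligned}\sum M_{ab}h_{ab}&\le G(\xi_r)\sum M_{ab}\tau_{ab}+\frac{G(r)-G(\xi_r)}{r+1}\sum_aaM_{a1}\\&\le\eta_l(r):=\ln(r+1)-\frac r{r+1}+r\,G(\xi_r)\sum_{j=r+2}^l\frac1j .\end{aligned}$$
Hence $h(T)\le(\eta_l(r)+\eta_l(l-r))/l$.

Direct evaluation shows that, for these sizes, this expression is largest at $r=\lfloor l/2\rfloor$. The table gives its maximum, rounded up, and the target, rounded down.

| $l$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| bound on $h$ | .2513 | .3367 | .3783 | .4497 | .4872 | .5442 | .5780 | .6258 | .6477 | .6784 |
| $(\ln l)/3.66$ | .3001 | .3787 | .4397 | .4895 | .5316 | .5681 | .6003 | .6291 | .6551 | .6789 |

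This proves the lemma for $l\le12$.

### D. Sizes $13\le l\le21$

From here on, a bar denotes the average with weights $M_{ab}/l$, taken over both types of rows. These weights sum to one. By (12),
$$\bar\tau\le\rho\ln\frac1\rho+(1-\rho)\ln\frac1{1-\rho}\le\ln2 .$$
For $r\ge2$, (12) and the bounds on $X_{ab}$ give
$$\sum M_{ab}\tau_{ab}X_{ab}\le\frac23r^2\ln\frac1\rho+\frac r3\le\frac{l^2}{3e}+\frac r3 .$$
For $r=1$ the sum is at most $\ln l$, so the last bound still holds. Adding the two types gives $\overline{\tau X}\le Q_l:=\frac{2l}{3e}+\frac13$.

Since $G$ is concave and $G(0)=0$, the function $x\,G(Q_l/x)$ increases in $x$. By (13) and Jensen's inequality,
$$h(T)\le\bar\tau\,G(Q_l/\bar\tau)\le\ln2\cdot G(Q_l/\ln2).$$
At $l=15,18,21$, the value $G(Q_l/\ln2)$ is below $1.25$, $1.37$, $1.47$, respectively. These numbers are below $\frac12\ln13$, $\frac12\ln16$, $\frac12\ln19$. Monotonicity in $l$ covers the whole range.

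### E. Sizes $l\ge22$

We first bound two moments. Since $\int(1-q)=\tau_{ab}$,
$$\int vq=\frac12\int(1-q^2)\le\tau_{ab}-\frac{\tau_{ab}^2}2 .$$
Averaging, and using $\bar\tau\le\ln 2$ and $l\ge22$, gives
$$\overline{\textstyle\int vq}\le\ln2\,\Big(1-\frac{\ln2}2\Big)\le0.14\sqrt l\,\ln2.\tag{14}$$

Next, the duplication formula for the Gamma function gives
$$\int v^2=\frac{\Gamma(a+\frac12)}{2\sqrt\pi\,\Gamma(a)}\int\frac z{\sqrt w}\,q'\,dz\le\sqrt{\frac r{4\pi}}\int\frac z{\sqrt w}\,q'\,dz .$$
The right side of (11) is the tail function of the measure $rz^{-2}dz$ on $[\rho,1]$, and $z/\sqrt w$ is increasing. Therefore
$$\frac1l\sum M_{ab}\int v^2\le\rho\sqrt{\frac r{4\pi}}\int_\rho^1\frac{dz}{z\sqrt w}=\sqrt{\frac l\pi}\,\rho^{3/2}\operatorname{artanh}\sqrt{1-\rho}.$$
Comparing derivatives shows that $\operatorname{artanh}x\le x(1-x^2)^{-1/3}$. Adding the two types of rows, we get
$$\overline{\textstyle\int v^2}\le\sqrt{\frac{l\rho(1-\rho)}\pi}\,\big(\rho^{2/3}+(1-\rho)^{2/3}\big)\le2^{-2/3}\sqrt{\frac l\pi}\le0.513\sqrt l\,\ln2.\tag{15}$$

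Put $c(u)=\sqrt l\,(0.14+0.513u)$. Since $q\ln q\le0$ and $1+\ln x\le\ln c+x/c$,
$$\begin{aligned}(q+v)\ln(q+v)&\le v\int_0^1\big(1+\ln(q+uv)\big)\,du\\&\le v\int_0^1\Big(\ln c(u)+\frac{q+uv}{c(u)}\Big)du .\end{aligned}$$
Integrate over $z$ and average. Using (14), (15), $\bar\tau\le\ln2$ and $\int_0^1\ln c(u)\,du>0$, we obtain
$$\begin{aligned}h(T)&\le\ln2\,\Big(1+\int_0^1\ln c(u)\,du\Big)\\&=\ln2\,\Big(\frac{\ln l}2+\frac{0.653\ln0.653-0.14\ln0.14}{0.513}\Big).\end{aligned}$$
The last numerator is $-0.0030\ldots<0$, so $h(T)\le\frac{\ln2}2\ln l$. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[2] S. B. Korada, E. Şaşoğlu and R. Urbanke, "Polar codes: Characterization of exponent, bounds, and constructions," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, 2010.

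[3] F. Gabry, V. Bioglio, I. Land and J.-C. Belfiore, "Multi-kernel construction of polar codes," arXiv:1612.06099.

[4] M. Benammar, V. Bioglio, F. Gabry and I. Land, "Multi-kernel polar codes: Proof of polarization and error exponents," *IEEE Information Theory Workshop*, 2017, arXiv:1709.10371.

[5] M.-K. Lee and K. Yang, "The exponent of a polarizing matrix constructed from the Kronecker product," arXiv:1108.3417.

[6] S. H. Hassani, K. Alishahi and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[7] M. Mondelli, S. H. Hassani and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[8] A. Fazeli and A. Vardy, "On the scaling exponent of binary polarization kernels," *Allerton Conference*, 2014.

[9] H. Yao, A. Fazeli and A. Vardy, "Explicit polar codes with small scaling exponent," arXiv:1901.08186.

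[10] A. Fazeli, H. Hassani, M. Mondelli and A. Vardy, "Binary linear codes with optimal scaling: Polar codes with large kernels," arXiv:1711.01339.

[11] H.-P. Wang and I. Duursma, "Polar-like codes and asymptotic tradeoff among block length, code rate, and error probability," arXiv:1812.08112.

[12] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.
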